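\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\nt}[1]{\big\|#1\big\|_{[t_0,t_1]}}

\title{An elementary proof of the minimax rate for survival analysis\\ with private failure indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eg\'ea and Escobar-Bach studied the estimation of a conditional cumulative hazard function when the failure indicators are released under local differential privacy. We give a short, self-contained proof of their minimax rate. Their lower bound follows from the second moment of one likelihood ratio. Their upper bound is obtained for the same mechanism and estimator from variance computations and one use of Hoeffding's inequality. Its condition on the presmoothing bandwidth has to be changed: we show that the bound is false under the original condition, and we isolate the missing term for every bandwidth.
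\end{abstract}

\noindent{\bf Key Words:} cumulative hazard; label privacy; minimax rate; Koziol--Green model; presmoothing.

\section{Introduction}
A censored survival record consists of a time, a covariate and one bit, which tells whether the event of interest took place. When this bit is the sensitive part of the record, its owner can randomize it before release. A channel $Q$ that does so is $\alpha$-locally differentially private if
\begin{equation}\label{eq:ldp}
e^{-\alpha}Q(A|0)\le Q(A|1)\le e^{\alpha}Q(A|0)\quad\text{for every measurable set }A.
\end{equation}

Minimax theory under local privacy was developed in \cite{DJW18}, and regression with private labels and public features is treated in \cite{ZMS25}. For censored data, recent work covers federated privacy \cite{HY25} and the joint perturbation of times and indicators \cite{XCF26}. The setting above is due to Eg\'ea and Escobar-Bach \cite{EEB23}.\footnote{All references to \cite{EEB23} are to the arXiv text. A 2025 version is cited in \cite{XCF26}; we have not seen it.} Their main result is that, with $\beta$-H\"older dependence on a covariate in $\R^p$, the minimax rate for the conditional cumulative hazard is $(n\alpha^2)^{-2\beta/(2\beta+p)}$. It consists of a lower bound (their Theorem 4.1) and a risk bound for a presmoothed Nelson--Aalen estimator (their Theorem 4.2). The first is proved by reducing to a test and estimating Kullback--Leibler divergences between perturbed uniform laws. The second goes through an almost-sure representation from \cite{EBG23}, Talagrand's inequality for Vapnik--Chervonenkis classes \cite{GG02}, and deviation bounds for two families of random weights. We know of no other proof.

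This paper proves the result without those tools. As in \cite{EEB23}, the lower bound compares two models that give the same law to the public data. We take them in the conditional Koziol--Green family \cite{KG76,VC00}, where the time is independent of the indicator and drops out of the computation. The constrained risk argument of \cite{BL96} then takes one line; see \cite{DR18} for earlier $\chi^2$ bounds under local privacy. For the upper bound we replace the empirical denominator by the true one. This device comes from \cite{FR81}, and was used for non-private kernel estimators in \cite{Che19}. We need it at only one time point at a time, so that no supremum and no logarithm appear. A deterministic covering argument from kernel regression \cite{DW80,SS80} handles the privacy noise for all presmoothing bandwidths at once.

One hypothesis differs from \cite{EEB23}, and it has to. Their Theorem 4.2 asks for a presmoothing bandwidth much larger than the main bandwidth, and Proposition \ref{prop:counter} shows that its conclusion then fails. We prove that conclusion for small presmoothing bandwidths, which gives the announced minimax rate over the whole model. For all other bandwidths we prove it up to an explicit bias term.

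\section{Model}

\subsection{Notations and estimators}
Let $T,C\ge0$ be continuous survival and censoring times, independent given a covariate $X\in\R^p$ with density $f$ and support $\mathcal S_X$. Put $Y=T\wedge C$ and $\delta=\ind_{\{T\le C\}}$. Given $X=u$, write $F_T(\cdot|u)$, $F_C(\cdot|u)$ and $H(\cdot|u)$ for the distribution functions of $T$, $C$ and $Y$, write $g(\cdot|u)$ for the density of $Y$, and set
\[
H^u(t|u)=\P(Y\le t,\delta=1|X=u),\qquad \pi(y,u)=\P(\delta=1|Y=y,X=u).
\]
(The superscript in $H^u$ stands for ``uncensored''.) Fix $x\in\mathrm{int}(\mathcal S_X)$ and $0\le t_0<t_1$. With $S=1-H(\cdot|x)$, the target is
\[
\Lambda(t)=-\log\big(1-F_T(t|x)\big)=\int_0^t\frac{dH^u(s|x)}{S(s)},
\]
and errors are measured by $\nt{\varphi}^2=\int_{t_0}^{t_1}\varphi(t)^2dt$.

From $n$ independent copies of $(Y,\delta,X)$ we observe the points $U_i=(Y_i,X_i)$ and private versions $Z_i$ of the $\delta_i$. For kernels $K,\widetilde K$ and bandwidths $h,b>0$, define
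\[
W_i=\frac{K\big(\frac{x-X_i}{h}\big)}{\sum_kK\big(\frac{x-X_k}{h}\big)},\qquad
\omega_{ij}=\frac{K\big(\frac{X_i-X_j}{b}\big)\widetilde K\big(\frac{Y_i-Y_j}{b}\big)}{\sum_kK\big(\frac{X_i-X_k}{b}\big)\widetilde K\big(\frac{Y_i-Y_k}{b}\big)},\qquad
S_n(s)=\sum_jW_j\ind_{\{Y_j>s\}}.
\]
The estimator of \cite{EEB23} is
\[
\widehat\Lambda_n(t)=\sum_iW_i\frac{\ind_{\{Y_i\le t\}}}{S_n(Y_i)}\sum_j\omega_{ij}Z_j .
\]
A fraction with denominator zero is set to zero; some convention is needed for the risk to be defined. We also allow $b=0$, which means $\omega_{ij}=\ind_{\{i=j\}}$. Averaging the indicators with the weights $\omega_{ij}$ is known as presmoothing \cite{CLJV05}. Its bias will be described by
\[
B_n(t)=\sum_iW_i\frac{\ind_{\{Y_i\le t\}}}{S(Y_i)}(\bar\pi_i-\pi_i),\qquad\text{where}\quad \pi_i=\pi(U_i),\quad\bar\pi_i=\sum_j\omega_{ij}\pi_j .
\]

\subsection{Assumptions}
We use the conditions of \cite{EEB23}, with names for their constants. Fix $\beta,\eta\in(0,1]$, $c,M>0$, $\theta\in(0,1)$, and a bounded covariate density $f$ that is $\beta$-H\"older on $\mathcal S_X$.
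\begin{itemize}
\item $(\mathcal H)$: $g\le M$, $S(t_1)\ge\theta$, and for $s,t\ge0$, $u,v\in\mathcal S_X$ and $F\in\{F_T,F_C\}$,
\begin{align*}
|g(t|u)-g(t|v)|&\le c\|u-v\|^\beta, & |H(t|u)-H(t|v)|&\le c\|u-v\|^\beta,\\
|F(t|u)-F(s|u)|&\le c|t-s|^\eta, & |H^u(t|u)-H^u(s|v)|&\le c\big(|t-s|^\eta+\|u-v\|^\beta\big).
\end{align*}
The laws of $(T,C,X)$ that have covariate density $f$ and satisfy $(\mathcal H)$ form the class $\mathcal P$.
\item $(\mathcal H_X)$: for some $c_X,C_X,\gamma>0$, the function $q(r)=\P(\|X-x\|\le r)$ satisfies $c_Xr^\gamma\le q(r)\le C_Xr^\gamma$ on $(0,1]$. By continuity of $f$, this holds with $\gamma=p$ when $f(x)>0$.
\item $(\mathcal K)$: $K$ and $\widetilde K$ vanish outside the closed unit balls of $\R^p$ and $\R$, and on these balls $0<c_K\le K\le C_K$ and $0<c_{\widetilde K}\le\widetilde K\le C_{\widetilde K}$. We put $\rho=C_KC_{\widetilde K}/(c_Kc_{\widetilde K})$.
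\end{itemize}
The Vapnik--Chervonenkis condition on the kernels and the positive lower bound on $g$, both required in \cite{EEB23}, will not be needed.

\section{Local differential privacy}
Let $\mathcal D=(U_1,\dots,U_n)$ denote the public data. A mechanism belongs to $\mathcal Q_\alpha$ if it draws $Z_1,\dots,Z_n$ in turn, with $Z_i\sim Q_i(\cdot|\delta_i)$ for a channel $Q_i$ satisfying \eqref{eq:ldp}. The channel $Q_i$ may depend on $\mathcal D$ and on $Z_1,\dots,Z_{i-1}$, so that $\mathcal Q_\alpha$ contains the non-interactive mechanisms considered in \cite{EEB23}.

The Laplace mechanism releases $Z_i=\delta_i+\mu_i$, where the $\mu_i$ are independent of each other and of the sample, with density $\frac\alpha2e^{-\alpha|z|}$. It belongs to $\mathcal Q_\alpha$ because $\big||z|-|z-1|\big|\le1$. Under this mechanism the $Z_i$ are independent given $\mathcal D$, and
\begin{equation}\label{eq:moments}
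\E[Z_i|\mathcal D]=\pi_i,\qquad \mathrm{Var}(Z_i|\mathcal D)\le \tfrac14+2\alpha^{-2}.
\end{equation}

\section{Risk optimization}

\textbf{Minimax risk}: the constant in the lower bound involves
\begin{equation}\label{eq:const}
\lambda=\min\big\{c^{1/\eta},\,M,\,t_1^{-1}\log(1/\theta)\big\},\qquad a=\min\big\{1/4,\,c,\,C_X^{-1/2}\big\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Assume $(\mathcal H_X)$. For all $n\ge1$ and $\alpha>0$,
\[
\inf_{Q\in\mathcal Q_\alpha}\inf_{\widetilde\Lambda}\sup_{P\in\mathcal P}\E_{P,Q}\nt{\widetilde\Lambda-\Lambda}^2\ \ge\ \frac{\lambda^2a^2(t_1^3-t_0^3)}{27}\,(1\vee n\alpha^2)^{-\frac{2\beta}{2\beta+\gamma}},
\]
where $\widetilde\Lambda$ ranges over the estimators based on $(U_i,Z_i)_{i\le n}$.
\end{theorem}

For $n\alpha^2\ge1$ this contains Theorem 4.1 of \cite{EEB23}. That statement has no truncation at $n\alpha^2=1$, although its proof has one. With $c,M,\theta$ fixed the truncation is necessary, since the zero estimator has bounded risk. If the class in \cite{EEB23} is read as leaving these constants free, then $\lambda$ can be taken arbitrarily large, and the untruncated inequality follows for all $n$ and $\alpha$.

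\bigskip
\noindent\textbf{Estimator's risk}: put $h_0=\min\{1,(\theta/(8c))^{1/\beta}\}$ and
\[
\varepsilon_n=h^{2\beta}+\frac{1+\alpha^{-2}}{n\,q(h)} .
\]

\begin{theorem}\label{thm:upper}
Assume $(\mathcal K)$ and use the Laplace mechanism. There is a constant $D$, depending only on $p,\rho,c,M,\theta$ and $t_1-t_0$, such that the following hold for all $P\in\mathcal P$, $n\ge1$, $\alpha>0$ and $0<h\le h_0$.
\begin{enumerate}
\item[(i)] For every $b\ge0$, $\ \E\nt{\widehat\Lambda_n-\Lambda-B_n}^2\le D\varepsilon_n$.
\item[(ii)] For $0\le b\le h^{2\beta}/n$, $\ \E\nt{\widehat\Lambda_n-\Lambda}^2\le D\varepsilon_n$.
\item[(iii)] If $|\pi(y,u)-\pi(y',u')|\le\ell\max(|y-y'|,\|u-u'\|)^\beta$ for all arguments, then for every $b\ge0$,
\[
\E\nt{\widehat\Lambda_n-\Lambda}^2\le D(\varepsilon_n+\ell^2b^{2\beta}).
\]
\end{enumerate}
\end{theorem}

When $f(x)>0$, which the proof in \cite{EEB23} also requires, $q(h)$ is of order $h^p$ and $D\varepsilon_n$ is the bound of their Theorem 4.2. Part (ii) gives this bound over the whole model, with little or no presmoothing. Part (iii) gives it for all $b\le h$ when $\pi$ is H\"older.

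The two theorems determine the minimax rate. Assume $(\mathcal H_X)$ and $\alpha\le1$. If $n\alpha^2\ge1$, use (ii) with $h=h_0(n\alpha^2)^{-1/(2\beta+\gamma)}$, and otherwise use the zero estimator. This gives
\[
\inf_{Q\in\mathcal Q_\alpha}\inf_{\widetilde\Lambda}\sup_{P\in\mathcal P}\E_{P,Q}\nt{\widetilde\Lambda-\Lambda}^2\ \asymp\ (1\vee n\alpha^2)^{-\frac{2\beta}{2\beta+\gamma}},
\]
with constants that do not depend on $n$ or $\alpha$.

\section{A counterexample}
Theorem 4.2 of \cite{EEB23} asserts the conclusion of (ii) when $nh^{2\beta+p}=\mathcal O(|\log h|)$, $h=\mathcal O(b^{(1+p)/p})$ and $\inf_{y\le t_1}g(y|x)>0$. In Part 2 of its Section 6.2.2, the kernel-weighted variables $Z_j-\pi_i$ are treated as centred. But $\E[Z_j-\pi_i|\mathcal D]=\pi_j-\pi_i$, so the presmoothing bias is lost at that step. The omission affects the statement itself.

\begin{prop}\label{prop:counter}
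Assume $(\mathcal K)$ and $f(x)>0$, and use the Laplace mechanism with a fixed $\alpha$. Let $h=(n\alpha^2)^{-1/(2\beta+p)}$, and let $b\to0$ with $h=\mathcal O(b^{(1+p)/p})$. There is a law $P\in\mathcal P$, not depending on $n$, such that $\inf_{y\le t_1}g(y|x)>0$ and
\[
\liminf_{n\to\infty}\ b^{-2\beta}\,\E\nt{\widehat\Lambda_n-\Lambda}^2>0 .
\]
\end{prop}

Here $\varepsilon_n=\mathcal O(h^{2\beta})$ and $b/h\to\infty$, so the risk is not $\mathcal O(\varepsilon_n)$. The proposition is not used in the proofs of the two theorems.

\section{Proof}
We use Hoeffding's inequality \cite{Hoe63} in the following form: if $V$ is a sum of independent variables with values in $[0,w_j]$, then $\P(V\le\E V-z)\le\exp(-2z^2/\sum_jw_j^2)$ for $z>0$.

Write $\E'$ for expectation given $X_1,\dots,X_n$, and $\lesssim$ for an inequality up to a factor depending only on $p,\rho,c,\theta$. Let $I=\{i:\|X_i-x\|\le h\}$ and $N=|I|$. The weights $W_i$ vanish outside $I$, and for $N\ge1$ assumption $(\mathcal K)$ gives
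\begin{equation}\label{eq:weights}
\sum_iW_i=1,\qquad \frac1{\rho N}\le W_i\le\frac\rho N\quad(i\in I),\qquad \sum_iW_i^2\le\frac\rho N .
\end{equation}
Give $\R^{1+p}$ the norm $|(y,u)|=\max(|y|,\|u\|)$, and let $n_i=\#\{k:|U_k-U_i|\le b\}\ge1$. For $b>0$ we have in the same way
\begin{equation}\label{eq:omega}
\sum_j\omega_{ij}=1,\qquad \frac{\ind_{\{|U_i-U_j|\le b\}}}{\rho\, n_i}\le\omega_{ij}\le\frac{\rho\,\ind_{\{|U_i-U_j|\le b\}}}{n_i}.
\end{equation}

\subsection{Technical lemmas}
The first lemma limits the total weight that presmoothing can give to one indicator. It is the covering argument of \cite{DW80,SS80}.

\begin{lem}\label{lem:cover}
For every $b\ge0$ and every $j$, $\ \sum_i\omega_{ij}\le5^{p+1}\rho$.
\end{lem}
\begin{proof}
The case $b=0$ is clear. For $b>0$, take a maximal $b/2$-separated subset of the ball of radius $b$ around $U_j$. Comparing volumes shows that it has at most $5^{p+1}$ points, so the ball is covered by at most $5^{p+1}$ sets of diameter at most $b$. If one of these sets contains $k$ sample points $U_i$, each of them has $n_i\ge k$. By \eqref{eq:omega} they contribute at most $\rho$ to the sum.
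\end{proof}

The second lemma removes the random denominator. For fixed $t\le t_1$, put
\[
R_i=\frac{\ind_{\{Y_i\le t\}}}{S_n(Y_i)},\qquad R_i^*=\frac{\ind_{\{Y_i\le t\}}}{S(Y_i)}\in[0,1/\theta].
\]

\begin{lem}\label{lem:denom}
If $P\in\mathcal P$, $h\le h_0$ and $i\in I$, then $\E'(R_i-R_i^*)^2\lesssim h^{2\beta}+1/N$. In particular $\E'R_i^2\lesssim1$.
\end{lem}
\begin{proof}
Condition on the covariates and on $Y_i=s\le t$. Then $V=S_n(s)=\sum_{j\ne i}W_j\ind_{\{Y_j>s\}}$ is a sum of independent terms. With $v=S(s)\ge\theta$, assumption $(\mathcal H)$ and \eqref{eq:weights} give
\begin{equation}\label{eq:V}
|\E V-v|\le ch^\beta+\rho/N,\qquad\mathrm{Var}\,V\le\rho/N .
\end{equation}
Either $V=0$ or $V\ge1/(\rho N)$, so that $0\le1/V\le\rho N$ with our convention. Hence
\[
\Big(\frac1V-\frac1v\Big)^2\le\frac4{\theta^4}(V-v)^2+\Big(\frac{\rho N}\theta\Big)^2\ind_{\{V<\theta/2\}} .
\]
By \eqref{eq:V}, the first term has mean $\lesssim h^{2\beta}+1/N$. If $N<8\rho/\theta$, the second term is $\lesssim1\lesssim1/N$. Otherwise \eqref{eq:V} and $ch^\beta\le\theta/8$ give $\E V\ge3\theta/4$. Hoeffding's inequality then bounds the mean of the second term by $(\rho N/\theta)^2e^{-\theta^2N/(8\rho)}\lesssim1/N$.
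\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Fix $t\le t_1$ and suppose that $N\ge1$. By the definitions of $\widehat\Lambda_n$ and $B_n$,
\[
(\widehat\Lambda_n-\Lambda-B_n)(t)=\underbrace{\sum_{i,j}W_iR_i\,\omega_{ij}(Z_j-\pi_j)}_{A_1}+\underbrace{\sum_iW_i(R_i-R_i^*)\bar\pi_i}_{A_2}+\underbrace{\sum_iW_i\big(R_i^*\pi_i-\Lambda(t)\big)}_{A_3}.
\]

\noindent\textbf{Part 1: the noise.} By the Cauchy--Schwarz inequality, Lemma \ref{lem:cover} and $\sum_j\omega_{ij}=1$,
\[
\sum_j\Big(\sum_i\omega_{ij}W_iR_i\Big)^2\le5^{p+1}\rho\sum_{i,j}\omega_{ij}W_i^2R_i^2=5^{p+1}\rho\sum_iW_i^2R_i^2 .
\]
Given $\mathcal D$, the variables $Z_j-\pi_j$ are independent and centred, and their coefficients in $A_1$ are fixed. So \eqref{eq:moments}, Lemma \ref{lem:denom} and \eqref{eq:weights} give $\E'A_1^2\lesssim(1+\alpha^{-2})/N$.

\medskip
\noindent\textbf{Part 2: the denominator.} Since $0\le\bar\pi_i\le1$, Jensen's inequality and Lemma \ref{lem:denom} give
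\[
\E'A_2^2\le\sum_iW_i\,\E'(R_i-R_i^*)^2\lesssim h^{2\beta}+1/N .
\]

\noindent\textbf{Part 3: the independent sum.} Given the covariates, the variables $R_i^*\pi_i$ are independent with values in $[0,1/\theta]$, so $A_3$ has variance at most $\rho/(\theta^2N)$. For $i\in I$, the function $G_i=H^u(\cdot|X_i)-H^u(\cdot|x)$ vanishes at $0$ and satisfies $|G_i|\le ch^\beta$. As $1/S$ is nondecreasing, integration by parts gives
\[
\big|\E'[R_i^*\pi_i]-\Lambda(t)\big|=\Big|\int_0^t\frac{dG_i}{S}\Big|=\Big|\frac{G_i(t)}{S(t)}-\int_0^tG_i\,d\Big(\frac1S\Big)\Big|\le\frac{2ch^\beta}\theta .
\]
Hence $\E'A_3^2\lesssim h^{2\beta}+1/N$.

\medskip
\noindent\textbf{Conclusion.} The three parts show that
\[
\E'(\widehat\Lambda_n-\Lambda-B_n)^2(t)\lesssim h^{2\beta}+\frac{1+\alpha^{-2}}{N+1}.
\]
This also holds for $N=0$, where $\widehat\Lambda_n=B_n=0$ and $\Lambda(t)\le1/\theta$. The count $N$ is binomial with parameters $n$ and $q(h)$, and the identity $\frac1{k+1}\binom nk=\frac1{n+1}\binom{n+1}{k+1}$ gives $\E[1/(N+1)]\le1/(nq(h))$. Taking expectations and integrating over $t$ proves (i).

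For (ii) and (iii) it remains to bound $B_n$. By Jensen's inequality, $B_n(t)^2\le\theta^{-2}\sum_iW_i(\bar\pi_i-\pi_i)^2$. The quantity $|\bar\pi_i-\pi_i|$ is at most $1$, and it vanishes unless $|Y_j-Y_i|\le b$ for some $j\ne i$. As $g\le M$, we get $\E'(\bar\pi_i-\pi_i)^2\le2Mnb$, which proves (ii). Under the hypothesis of (iii) we have $|\bar\pi_i-\pi_i|\le\ell b^\beta$, which proves (iii).\hfill\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\textbf{Part 1: the models.} With $\lambda$ and $a$ as in \eqref{eq:const}, define for $0\le r\le1$
\[
\phi_r(u)=a\big(r^\beta-\|u-x\|^\beta\big)_+\in[0,1/4].
\]
Under $P_r$, let $X$ have density $f$ and, given $X=u$, let $T$ and $C$ be independent exponential variables with rates $\lambda(\frac12+\phi_r(u))$ and $\lambda(\frac12-\phi_r(u))$. Then
\[
H(t|u)=1-e^{-\lambda t},\qquad H^u(t|u)=\big(\tfrac12+\phi_r(u)\big)(1-e^{-\lambda t}),
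\]
and the target is $\Lambda_r(t)=\lambda(\frac12+ar^\beta)t$. Thus the law of $\mathcal D$ does not depend on $r$. Given $\mathcal D$, the $\delta_i$ are independent Bernoulli variables with means $\frac12+\phi_r(X_i)$.

Each $P_r$ belongs to $\mathcal P$. Indeed, $g$ and $H$ do not depend on $u$, $g\le\lambda\le M$, and $S(t_1)=e^{-\lambda t_1}\ge\theta$. The function $\phi_r$ is $\beta$-H\"older with constant $a\le c$. Finally, the increments of $F_T$, $F_C$ and $H^u$ between times $s$ and $t$ are at most $1\wedge\lambda|t-s|\le\lambda^\eta|t-s|^\eta\le c|t-s|^\eta$.

\medskip
\noindent\textbf{Part 2: the likelihood ratio.} Fix a mechanism in $\mathcal Q_\alpha$ and take $r=(1\vee n\alpha^2)^{-1/(2\beta+\gamma)}$. Write $\E_0$ and $\E_r$ for expectations under $P_0$ and $P_r$. The measures $Q_i(\cdot|1)$ and $Q_i(\cdot|0)$ have densities $1+\xi_i$ and $1-\xi_i$ with respect to their average $\overline Q_i$. Here $\int\xi_i\,d\overline Q_i=0$, and \eqref{eq:ldp} says that $|\xi_i|\le\tanh(\alpha/2)\le\alpha/2$.

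Given $\mathcal D$ and $Z_1,\dots,Z_{i-1}$, the output $Z_i$ has law $\overline Q_i$ under $P_0$ and law $(1+2\phi_r(X_i)\xi_i)\overline Q_i$ under $P_r$. The likelihood ratio of the released data is therefore
\[
L=\prod_{i=1}^n\big(1+2\phi_r(X_i)\xi_i(Z_i)\big).
\]
Integrating out $Z_n,\dots,Z_1$ in this order, and then $\mathcal D$, we obtain
\[
\E_0L^2\le\big(1+\alpha^2\,\E\,\phi_r(X)^2\big)^n\le\exp\big(n\alpha^2a^2C_Xr^{2\beta+\gamma}\big)\le e .
\]
Let $\mathcal R$ be the larger of the risks of an estimator $\widetilde\Lambda$ under $P_0$ and $P_r$. By the triangle and Cauchy--Schwarz inequalities,
\[
\nt{\Lambda_r-\Lambda_0}\le\E_r\nt{\widetilde\Lambda-\Lambda_r}+\E_0\Big[L\nt{\widetilde\Lambda-\Lambda_0}\Big]\le(1+\sqrt e)\sqrt{\mathcal R}\le3\sqrt{\mathcal R}.
\]
The square of the left-hand side equals $\lambda^2a^2r^{2\beta}(t_1^3-t_0^3)/3$, and the theorem follows.\hfill\qed

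\subsection{Proof of Proposition \ref{prop:counter}}
Take the law $P_1$ of Section \ref{sec:lower}. Under it $Y$ is exponential and independent of $X$, and $\pi(y,u)=\frac12+a(1-\|u-x\|^\beta)_+$. Let $n$ be so large that $4h<b\le1/2$, and put
\[
J=\{j:b/4\le\|X_j-x\|\le b/2\},\qquad m=\#\{k:\|X_k-x\|\le2b\}.
\]
For $i\in I$, the weight $\omega_{ij}$ vanishes unless $\|X_j-x\|\le2b\le1$. Hence
\begin{equation}\label{eq:gap}
\pi_i-\bar\pi_i=a\sum_j\omega_{ij}\|X_j-x\|^\beta-a\|X_i-x\|^\beta\ge a(b/4)^\beta\sum_{j\in J}\omega_{ij}-ah^\beta .
\end{equation}
Condition on the covariates and on $Y_i=s\le t_1$. The other times fall within $b$ of $s$ independently, with a common probability $\tau\ge\tau_0:=\lambda e^{-\lambda(t_1+1)}b$. For $j\in J$, the event $|U_i-U_j|\le b$ has probability $\tau$, and given this event $n_i$ has mean at most $2+m\tau$. By \eqref{eq:omega} and Jensen's inequality,
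\begin{equation}\label{eq:mass}
\E'\Big[\sum_{j\in J}\omega_{ij}\,\Big|\,Y_i=s\Big]\ge\frac{|J|\,\tau}{\rho(2+m\tau)}\ge\frac{|J|}{\rho(2/\tau_0+m)} .
\end{equation}
The counts $|J|$ and $m$ are binomial with means of order $nb^p$, and $N$ is binomial with mean of order $nh^p\to\infty$. Since $h^p=\mathcal O(b^{1+p})$, we also have $nb^{1+p}\to\infty$, that is, $1/\tau_0=o(nb^p)$. By Chebyshev's inequality there is thus a constant $\kappa>0$ such that, with probability tending to one, $N\ge1$ and the right-hand side of \eqref{eq:mass} is at least $2\kappa$.

Now multiply \eqref{eq:gap} by $W_iR_i^*$, sum over $i$, and use $\ind_{\{Y_i\le t\}}\le R_i^*\le1/\theta$. For large $n$ and all $t\le t_1$,
\[
-\E B_n(t)\ge\kappa a(1-e^{-\lambda t})(b/4)^\beta-ah^\beta/\theta .
\]
As $h=o(b)$, it follows that $\E\nt{B_n}^2\ge\nt{\E B_n}^2$ is eventually at least a positive multiple of $b^{2\beta}$. By Theorem \ref{thm:upper}(i), $\E\nt{\widehat\Lambda_n-\Lambda-B_n}^2=\mathcal O(h^{2\beta})=o(b^{2\beta})$. The triangle inequality completes the proof.\hfill\qed

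\end{document}
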